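# When Is Counting Small Substructures Enough for Diffusion on Bounded-Degree Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph diffusion model can express its exact score if its backbone counts every subgraph of the training graphs. Practical backbones count only small ones. We determine what this restriction costs, to leading order in the number of nodes $n$, for all permutation-invariant distributions on bounded-degree graphs with a fixed finite set of edge values.

Under Gaussian noise, polynomial backbones of large constant order recover an edge at signal-to-noise ratio $2\log n/\sigma$, where $\sigma$ is the largest fractional spanning-tree packing number of a small subgraph containing it. For training sets of $e^{o(n\log n)}$ graphs, the exact denoiser has the same error curve with subgraphs of unrestricted size. This gives a dichotomy for bounded-degree classes closed under induced subgraphs: such backbones approach the optimal leading-order loss on every edge-weighted dataset from the class if and only if the class is hyperfinite.

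We also solve the corresponding problem for sparse discrete noise and local backbones with arbitrary nonlinearities. On such training sets converging locally to a transitive graph, and outside a countable set of noise levels, a leading-order gap occurs exactly when percolation has more than one infinite cluster.

## 1 Introduction

Graph diffusion models often fail to reproduce the rings and paths of their training data. Wang et al. (2025) documented this failure and related it to the backbone. They expanded the score in graph polynomials whose coefficients are subgraph counts, and concluded that counting all subgraphs of the training graphs suffices to express it.

That condition involves patterns as large as the graphs themselves. They left open whether a less expressive backbone can do as well, and whether the analysis extends to discrete noise. The practical question is how close a backbone that counts *small* patterns can come to the true score.

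We answer this question for large bounded-degree graphs, at the leading order $n\log n$ of the training loss. The main difficulty is the lower bound. Dense parts of a graph become visible early, and a backbone can use them to locate other edges. We control this effect by an induction that cuts a neighborhood into its strong parts and moves those parts to distant places in the same graph.

The contributions, all for bounded-degree data, are the following.

- **An exact loss formula.** For Gaussian noise we prove upper and lower bounds for polynomial backbones that match as their constant order grows. For training sets of $e^{o(n\log n)}$ graphs we also determine the error curve of the exact denoiser (Theorems 3.1 and 3.2).
- **A dichotomy.** On a class closed under induced subgraphs, these backbones are asymptotically optimal for all edge-weighted data exactly when the class is hyperfinite. In that case one data-independent denoiser is nearly optimal for every distribution on the class (Theorem 4.1).
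- **A discrete counterpart.** For sparse DiGress-type noise and local backbones, percolation connectivity takes the place of tree packing (Theorem 4.3 and Corollary 4.4).

## 2 Preliminary

Fix a degree bound $\Delta$ and a finite set $\mathcal A\subset(0,\infty)$ of edge values, such as bond orders. A *graph* $A$ on $[n]$ assigns a value $A_e\in\mathcal A\cup\{0\}$ to each unordered pair $e$. Its edges are the pairs with $A_e\ne0$. Data graphs have maximum degree at most $\Delta$, and unweighted graphs have $\mathcal A=\{1\}$.

The *weight* of an edge is $w_e=A_e^2$, and $w(S)$ is the total weight of an edge set $S$. Put $w_{\min}=\min_{a\in\mathcal A}a^2$. The number of connected components, including isolated nodes, is $c(A)$.

The data distribution $p=p_n$ is invariant under relabeling and has entropy $H(p)$. It is *thin* if it is supported on $e^{o(n\log n)}$ isomorphism classes. Any randomly relabeled training set of at most exponential size is thin. We say that $p$ *converges locally* to an infinite connected vertex-transitive graph $\mathbb G$ if, for each $r$, the expected fraction of nodes whose rooted $r$-ball is that of $\mathbb G$ tends to one.

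Logarithms are natural. In asymptotic statements $n\to\infty$ with the other parameters fixed.

## 3 Analyzing the Capacity of Graph Polynomials to Denoise

### 3.1 Graph Diffusion Model and Backbones

After rescaling, a Gaussian diffusion observes
$$Y=A+t^{-1/2}\xi,\qquad t=2\theta\log n,$$
where $\xi$ has independent standard normal entries. The score is $t(f^*_t(Y)-Y)$, where $f_t^*(Y)=\mathbb E[A\mid Y]$. A denoiser $f=(f_t)$ has risk and total loss
$$R_\theta(f)=\mathbb E\|f_t(Y)-A\|^2,\qquad \mathcal L(f)=\log n\int_0^\infty R_\theta(f)\,d\theta .$$
Write $R^*_\theta=R_\theta(f^*)$. The I-MMSE identity (Guo et al., 2005) states that $I(A;Y)=\log n\int_0^\theta R^*_u\,du$. Hence $\mathcal L(f^*)=H(p)$, and
$$\mathcal L(f)-H(p)=\tfrac12\int_0^\infty\mathbb E\|f_t(Y)-f^*_t(Y)\|^2\,dt. \tag{1}$$
This is the usual likelihood-weighted score error.

A denoiser has **order $D$** if each output entry is a finite sum of functions of at most $D$ entries of $Y$. These functions are measurable and of at most polynomial growth, and may otherwise depend arbitrarily on $n$, $t$ and $p$. Let $\mathcal L_D(p)$ be the infimum of the loss over this class.

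The class contains all graph polynomials with at most $D$ edges (Puny et al., 2023), applied to arbitrary entrywise features. Fixed-depth message-passing or higher-order networks with sum aggregation and polynomial activations have constant order, whatever their width.

### 3.2 Strength of a Substructure

For a partition $P$ of the nodes of a subgraph $F$, let $w(F/P)$ be the weight of the edges between different parts. The *strength* of $F$ is
$$\sigma(F)=\min_{|P|\ge2}\frac{w(F/P)}{|P|-1}.$$
This is its fractional spanning-tree packing number (Nash-Williams, 1961; Tutte, 1961; Cunningham, 1985). Call $F$ *$\theta$-strong* if $\theta\sigma(F)>1$. A single node also counts as $\theta$-strong.

The intuition is that noise imitates an edge of weight $w$ with probability about $n^{-\theta w}$. Gluing $|P|$ unrelated pieces with noise edges therefore produces about $n^{|P|-\theta w(F/P)}$ false copies of $F$. These compete with about $n$ true copies.

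Let $\sigma_K(e)$ be the largest strength of a subgraph of $A$ that contains $e$ and has at most $K$ edges, where $1\le K\le\infty$. Summing over the edges of $A$, define
$$U_K(\theta)=\sum_{e}w_e\,\mathbf 1[\theta\sigma_K(e)\le1],\qquad \Lambda_K=\int_0^\infty U_K(\theta)\,d\theta=\sum_e\frac{w_e}{\sigma_K(e)}.$$

### 3.3 Denoising Error Expressed with Strength

**Theorem 3.1 (polynomial backbones).** *Fix $\varepsilon\in(0,1)$. The following hold for each $\theta>0$, uniformly over invariant distributions $p$.*

*(a) For every finite $K$ there are $D=D(K,\Delta)$ and an equivariant denoiser $f$ of order $D$, independent of $p$, with*
$$R_\theta(f)\le\mathbb E\,U_K((1-\varepsilon)\theta)+o(n),\qquad \mathcal L(f)\le\frac{\mathbb E\Lambda_K}{1-\varepsilon}\log n+O(n).$$

*(b) For every $D$ there is a finite $K=K(D,\Delta)$ such that, uniformly over denoisers $f$ of order $D$,*
$$R_\theta(f)\ge\mathbb E\,U_K((1+\varepsilon)\theta)-o(n),\qquad \mathcal L(f)\ge\mathbb E\Lambda_K\log n-o(n\log n).$$

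*In particular,*
$$\lim_{D\to\infty}\limsup_{n\to\infty}\frac{\mathcal L_D(p)}{n\log n}=\lim_{K\to\infty}\limsup_{n\to\infty}\frac{\mathbb E\Lambda_K}{n}.$$

The denoiser in (a) rounds $Y$ to a graph. It counts the strong patterns with at most $K$ edges through each pair, and applies a fixed scalar polynomial to that count. It runs in time $n^{O(K)}$.

**Theorem 3.2 (exact denoiser).** *If $p$ is thin, then for every $\theta>0$ and $\varepsilon\in(0,1)$,*
$$\mathbb E\,U_\infty((1+\varepsilon)\theta)-o(n)\le R^*_\theta\le\mathbb E\,U_\infty((1-\varepsilon)\theta)+o(n).$$
*Moreover, $\Lambda_\infty=n-c(A)$ and $H(p)=\mathbb E\Lambda_\infty\log n+o(n\log n)$.*

For thin data, the excess loss of counting therefore comes from edges that are stronger globally than locally. Table 1 gives examples. The proofs are in Appendices A–D.

**Table 1.** Loss divided by $n\log n$ for one unweighted training graph, as $n\to\infty$ and then $D,K\to\infty$.

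| Training graph | Typical $\sigma_K(e)$ | Best polynomial backbone | Exact denoiser |
|---|---|---|---|
| Disjoint $k$-cycles | $k/(k-1)$ | $1-1/k$ | $1-1/k$ |
| One path or cycle | $1$ | $1$ | $1$ |
| Square grid | $2$ | $1$ | $1$ |
| $d$-regular, girth tending to infinity | $1$ | $d/2$ | $1$ |

## 4 When Does Counting Suffice?

### 4.1 Gaussian Diffusion and Hyperfiniteness

A class $\mathcal G$ of unweighted graphs is *hyperfinite* if for every $\varepsilon>0$ there is $K$ such that each $n$-node member splits into components with at most $K$ edges after deleting at most $\varepsilon n$ edges. A weighted graph is *over* $\mathcal G$ if its underlying graph belongs to $\mathcal G$.

**Theorem 4.1 (dichotomy).** *Let $\mathcal G$ have maximum degree at most $\Delta$ and be closed under induced subgraphs.*

*(a) Suppose $\mathcal G$ is hyperfinite. For every finite $\mathcal A$ and $\varepsilon>0$ there is a denoiser $f$ of constant order such that, for all large $n$ and all invariant distributions $p$ over $\mathcal G$,*
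$$\mathcal L(f)\le H(p)+\varepsilon n\log n .$$

*(b) Suppose $\mathcal G$ is not hyperfinite. There are a finite $\mathcal A$ and $\delta>0$ such that, for every $D$, there are arbitrarily large graphs over $\mathcal G$ whose uniform relabeling $p$ satisfies*
$$\mathcal L_D(p)\ge H(p)+\delta n\log n .$$

Part (a) has two consequences.

- **Small patterns suffice for planar data.** Separator theorems make every bounded-degree class excluding a fixed minor hyperfinite, with $K=O(\varepsilon^{-2})$ (Lipton and Tarjan, 1980; Alon et al., 1990). Counting patterns of that size is enough, however large the graphs are.
- **Substructure frequencies do not help at leading order.** By (1), the exact denoisers of all distributions over the class are within $\varepsilon n\log n$ of the same $f$. A nearly optimal loss on this scale is therefore no evidence that a model has learned those frequencies.

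Part (b) chooses edge weights. For symmetric unweighted data the gap has a closed form.

**Corollary 4.2.** *Let $p$ be thin and unweighted, and let it converge locally to a vertex- and edge-transitive graph $\mathbb G$ of degree $d$. Let $h=\inf|\partial U|/|U|$ over finite nonempty node sets of $\mathbb G$, where $\partial U$ is the edge boundary. Then*
$$\lim_{D\to\infty}\limsup_{n\to\infty}\left|\frac{\mathcal L_D(p)}{H(p)}-\frac d{d-h}\right|=0 .$$

Both results are proved in Appendix E.

### 4.2 Discrete Diffusion and Percolation

Take $\mathcal A=\{1\}$ and fix $\lambda\ge0$. Keep each edge independently with probability $s\in(0,1)$, obtaining $Z$. Then add each pair independently with probability $\nu=\lambda/n$, obtaining $X$.

The case $\lambda=0$ is edge-deletion noise (Chen et al., 2023). At a fixed noise level, the marginal kernel of DiGress (Vignac et al., 2023) also has this form, up to an $O(1/n)$ change in $s$. The loss is the cross-entropy
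$$\mathrm{CE}_s(f)=-\mathbb E\sum_e\big[A_e\log f_e(X)+(1-A_e)\log(1-f_e(X))\big].$$

A predictor is **$D$-local** if $f_e(X)=f_{e'}(X)$ whenever the $D$-neighborhoods of the pairs $e$ and $e'$ induce isomorphic rooted subgraphs of $X$. Its dependence on $X$ is otherwise arbitrary. This includes any symmetric function of the link-level counts of patterns with at most $D$ edges. It also includes $D$-layer message passing on the edges of $X$, without node identifiers, with any activations and global readouts.

Let $\mathrm{CE}^D_s$ be the best $D$-local loss and $\mathrm{CE}^*_s$ the best unrestricted loss. Let $V_K(s)$ be the expected number of edges of $A$ whose ends are not joined in $Z$ by a path of length at most $K$, where $K\le\infty$.

**Theorem 4.3.** *For every invariant $p$, every $D\ge1$ and every $s\in(0,1)$,*
$$V_{2D+1}(s)-o(n)\le\frac{\mathrm{CE}^D_s}{\log n}\le V_D(s)+o(n).$$
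*If $p$ is thin and $0<\varepsilon<\min(s,1-s)$, then*
$$V_\infty(s+\varepsilon)-o(n)\le\frac{\mathrm{CE}^*_s}{\log n}\le V_\infty(s-\varepsilon)+o(n).$$

**Corollary 4.4.** *(a) For a hyperfinite bounded-degree class and $\varepsilon>0$, there is $D$ such that $\int_0^1(\mathrm{CE}^D_s-\mathrm{CE}^*_s)\,ds\le\varepsilon n\log n$ for all large $n$ and all invariant $p$ on the class.*

*(b) Let $p$ be thin and converge locally to $\mathbb G$. For bond percolation on $\mathbb G$ with parameter $s$ and a node $o$, put*
$$\gamma(s)=\tfrac12\sum_{v\sim o}\Pr[\,o\text{ and }v\text{ lie in distinct infinite clusters}\,].$$
*For all but countably many $s$,*
$$\lim_{D\to\infty}\limsup_{n\to\infty}\left|\frac{\mathrm{CE}^D_s-\mathrm{CE}^*_s}{n\log n}-\gamma(s)\right|=0 .$$
*Furthermore, $\gamma(s)>0$ exactly when there is more than one infinite cluster with positive probability.*

Benjamini and Schramm (1996) conjectured that every nonamenable transitive graph has an interval of such $s$. A proof is announced in OpenAI (2026), and our results do not rely on it. The proofs for this subsection are in Appendix F.

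## 5 Related Work

### 5.1 Limits of Diffusion Models

Our starting point is the sufficient condition of Wang et al. (2025). Jamadandi et al. (2026) show that several standard denoisers approximately preserve Erdős–Rényi inputs. Ghio et al. (2024) and Montanari and Vu (2025) connect hard phases of denoising with failures of diffusion sampling, with examples from spin glasses and sparse low-rank matrices. Theorems 3.1 and 3.2 locate the gap for constant-order backbones on every thin bounded-degree distribution.

### 5.2 Recovery of Planted Graphs

The closest statistical result is by Lee et al. (2025). They obtain the minimum mean-squared error curve of a subgraph planted in an Erdős–Rényi graph by peeling off densest parts. Their sharp formula assumes $|E|\gg|V|\log|V|$, which excludes bounded degree. Theorem 3.2 is a Gaussian analogue in the bounded-degree regime, and the picture of recovery in layers is theirs.

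Recovery thresholds are also studied by Ding et al. (2021) for nearest-neighbor graphs, by Hou and Liu (2026) for sparse weighted families, and by Mossel et al. (2023) and Huleihel (2026) for general planted subgraphs. Low-degree lower bounds for estimation go back to Schramm and Wein (2022), and our notion of order is coordinate degree (Kunisky, 2024). To our knowledge, the constant-order error curve for arbitrary bounded-degree data and the resulting dichotomy are new.

### 5.3 Hyperfiniteness and Spanning Forests

Newman and Sohler (2013) proved that local statistics determine a hyperfinite graph up to a small fraction of its edges. Appendix E adapts the idea that nonamenability is witnessed by forests of average degree above two (Benjamini et al., 1999). Corollary 4.4 parallels the relation between nonuniqueness and free versus wired minimal spanning forests (Lyons et al., 2006). Its entropy calculation follows the area-theorem method of coding theory (Méasson et al., 2009).

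## 6 Conclusion

On large bounded-degree graphs, the leading-order loss of a counting backbone is a combinatorial quantity. It is given by local tree packing under Gaussian noise and by local connectivity under sparse discrete noise. For polynomial backbones on weighted classes closed under induced subgraphs, hyperfiniteness is exactly the condition under which small patterns always suffice.

## 7 Limitation

The theorems concern denoising loss at leading order. They do not determine the subgraph-count distribution of generated samples. A gap on a finite training set can also reflect a harmless inability to memorize.

The Gaussian lower bound covers constant order, and does not cover arbitrary ReLU or softmax networks. We have not optimized the dependence between $D$ and $K$. We do not know whether Theorem 4.1(b) always holds with $\mathcal A=\{1\}$.

## Impact Statement

This work is theoretical. It may inform the choice of backbones and evaluation criteria for graph generators.

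## Appendix A: Strong Subgraphs

The following facts belong to the classical theory of principal partitions. We include a proof for completeness.

**Lemma A.1.** *Fix $\theta>0$ and a weighted graph $G$ on $n$ nodes.*

1. *Two $\theta$-strong subgraphs sharing a node have a $\theta$-strong union. Hence the maximal ones, called* cells, *form a partition $P_\theta$ of the nodes. An edge lies in no $\theta$-strong subgraph exactly when it joins different cells. Call such an edge* loose.
2. *A nonempty set $S$ of loose edges meets at least $\theta w(S)+1$ cells.*
3. *The partition $P_\theta$ attains $\Psi(\theta):=\min_P\{n-|P|+\theta w(G/P)\}$. Moreover, $\Psi(\theta)=\int_0^\theta U_\infty$ and $\Lambda_\infty=n-c(G)$.*

*Proof.* A graph $F$ is strong exactly when the one-part partition is the unique minimizer of $\theta w(F/P)-|P|$. If $P$ splits a strong subgraph among $j\ge2$ parts, merging those parts strictly lowers this value. So no minimizer splits a strong subgraph, which proves 1.

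Suppose 2 fails. Take an inclusion-minimal family of $j\ge2$ cells such that the loose edges among them have weight greater than $(j-1)/\theta$. Let $F$ be induced on their union. A minimizer $P$ for $F$ splits no cell. If $|P|\ge2$, minimality applied to each part gives
$$\theta w(F/P)>(j-1)-(j-|P|)=|P|-1,$$
so $P$ is worse than the one-part partition. Thus $F$ is strong, contradicting the maximality of cells.

A minimizer for $G$ is a coarsening of $P_\theta$, and by 2 merging cells cannot lower the value. So $P_\theta$ is a minimizer. The function $\Psi$ is a minimum of finitely many affine functions, and its slope is $w(G/P_\theta)=U_\infty(\theta)$ almost everywhere. Finally, $\Psi(0)=0$, and $\Psi(\theta)=n-c(G)$ for large $\theta$. ∎

## Appendix B: Proof of Theorem 3.1(a)

Choose $\eta>0$ so that the intervals $[a-\eta,a+\eta]$, $a\in\mathcal A\cup\{0\}$, are disjoint, and $(a-\eta)^2\ge(1-\varepsilon/2)a^2$ for $a\in\mathcal A$. Set $X_e=a$ if $|Y_e-a|\le\eta$ with $a\in\mathcal A$, and $X_e=0$ otherwise. Gaussian tails give, for $a\in\mathcal A$,
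$$\Pr[X_e=a\mid A_e=0]\le n^{-(1-\varepsilon/2)\theta a^2},\qquad \Pr[X_e\ne A_e\mid A_e=a]\le2n^{-\theta\eta^2}. \tag{2}$$
Put $\theta'=(1-\varepsilon)\theta$ and $b=\min(\eta^2,\varepsilon w_{\min}/2)$. Fix $A$. Constants in this appendix do not depend on $\theta$.

**False strong subgraphs are rare.** Call a subgraph of $X$ *false* if one of its edges has $X_e\ne A_e$. We claim that, for fixed $J$, the expected number of false $\theta'$-strong subgraphs with at most $J$ edges is $O(n^{1-b\theta})$.

For such a subgraph $F$, let $F_0$ consist of its edges that are non-edges of $A$. Let $m$ be the number of components of $(V(F),F\setminus F_0)$. Each of the finitely many shapes of $(F,F_0)$ has $O(n^m)$ placements. Strength gives $\theta'w(F_0)\ge m-1$.

If $F_0\neq\emptyset$, then by (2) a placement occurs with probability at most $n^{-(m-1)-b\theta}$. If $F_0=\emptyset$, then $m=1$ and some true edge of $F$ is misread, which has probability $O(n^{-b\theta})$. This proves the claim.

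**The denoiser.** Let $N_e$ count the $\theta'$-strong subgraphs of $X$ that contain $e$ and have at most $K$ edges. Let $M=M(K,\Delta)$ bound the number of connected subgraphs with at most $K$ edges through an edge of a graph of maximum degree $\Delta$. Define
$$f_e=X_e\Big(1-\prod_{j=1}^M(1-N_e/j)\Big).$$
This is equivariant and has order at most $KM$. The bracket is $0$ when $N_e=0$ and is $1$ when $1\le N_e\le M$. Compare $f_e$ with $f^\circ_e=A_e\mathbf 1[\theta'\sigma_K(e)>1]$, taken to be zero on non-edges.

If no subgraph counted by $N_e$ is false, then $N_e\le M$ and $|f_e-f_e^\circ|$ is bounded. The difference vanishes unless $e$ is a true edge within distance $K$ of a misread true edge. Such pairs contribute $O(n^{1-b\theta})$ to $\mathbb E\|f-f^\circ\|^2$.

Otherwise $(f_e-f_e^\circ)^2=O(N_e^{2M})$. Here $N_e^{2M}$ is at most the number of $(2M+1)$-tuples of counted subgraphs whose first member is false. The union of such a tuple is false and strong by Lemma A.1, and has at most $K(2M+1)$ edges. Each union arises from $O(1)$ choices of $e$ and the tuple. By the claim, these pairs also contribute $O(n^{1-b\theta})$.

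Since $\|f^\circ-A\|^2=U_K(\theta')=O(n)$, Cauchy–Schwarz gives
$$R_\theta(f)\le\mathbb E\,U_K((1-\varepsilon)\theta)+O(n^{1-b\theta/2}).$$
Integrating against $\log n\,d\theta$ gives the bound on $\mathcal L(f)$. ∎

## Appendix C: Proof of Theorem 3.1(b)

Put $\theta_1=(1+\varepsilon/2)\theta$ and $\theta_2=(1+\varepsilon)\theta$. Averaging $f$ over relabelings preserves its order and, by convexity, does not increase its risk. We may therefore assume that $f$ is equivariant.

### C.1 Truncating the likelihood ratio

*Flag* a true edge if $Y_e>(1+\varepsilon/4)A_e$. This has probability $o(1)$, and at most $1/2$. Let $\Gamma$ be $A$ with each edge colored by its value and by whether it is flagged. We identify the unflagged colors with $\mathcal A$.

Given $\Gamma$, the entries of $Y$ are independent, with laws determined by their colors. Let $\ell_a$ be the density of an unflagged entry of value $a$ with respect to the non-edge law $\mathcal N(0,1/t)$. On its support,
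$$\ell_a(y)\le2e^{t(ay-a^2/2)}\le2n^{\theta_1a^2}.$$
Thus, under the non-edge law, $\ell_a-1$ has mean zero and second moment at most $2n^{\theta_1a^2}$.

Condition on $\Gamma$. If the conditional risk exceeds $w(A)$, it already exceeds $U_K(\theta_2)$. So assume it does not. Then
$$\mathbb E[\|f\|^2\mid\Gamma]\le4w(A)=O(n). \tag{3}$$

### C.2 Probes

For any colored graph $\Gamma'$ on $[n]$ and any pair $\rho$, let $g_\rho(\Gamma')$ be the mean of $f_\rho$ when the entries are drawn independently according to the colors of $\Gamma'$. As $f$ has order $D$, there is a unique expansion
$$g_\rho(\Gamma')=\sum_{|\alpha|\le D}u_{\rho,\alpha}\mathbf 1[\alpha\subseteq\Gamma']$$
over colored edge sets $\alpha$. By equivariance, $u_{\rho,\alpha}$ is invariant under relabeling.

A *probe* is $z=(\rho,\beta)$, where $\beta$ is a set of pairs with colors in $\mathcal A$. Its *pins* are the nodes of $\rho$ and $\beta$. Write $z+T=(\rho,\beta\cup T)$, and define
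$$\Phi(\Gamma',z)=\sum_{\alpha\supseteq\beta}u_{\rho,\alpha}\mathbf 1[\alpha\setminus\beta\subseteq\Gamma'].$$
This equals $g_\rho(\Gamma')$ when $\beta=\emptyset$ and vanishes when $|\beta|>D$. We use three properties.

**Deletion.** For a set $S$ of unflagged edges of $\Gamma$, inclusion–exclusion in each term gives
$$\Phi(\Gamma-S,z)=\sum_{T}(-1)^{|T|}\Phi(\Gamma,z+T), \tag{4}$$
where $T$ ranges over the subsets of $S$ that use no pair of $\beta$.

**Locality.** Suppose the $D$-neighborhoods of the pins of $z$ and of $z'$ induce isomorphic subgraphs of $\Gamma'$, by an isomorphism carrying $z$ to $z'$. Then $\Phi(\Gamma',z)=\Phi(\Gamma',z')$.

Indeed, both are the same linear combination of counts of injective maps into $\Gamma'$, from colored patterns with at most $D$ edges and with the pins prescribed. Möbius inversion expresses these through homomorphism counts of patterns with at most $D$ edges. A homomorphism count factors over the components of the pattern. A component containing a pin maps into the $D$-neighborhood, and the other components do not depend on the pins.

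**Energy.** If every pair of $\beta$ is a non-edge of $\Gamma$, expanding the product shows that
$$\Phi(\Gamma,z)=\mathbb E\Big[f_\rho\prod_{e\in\beta}(\ell_{\beta_e}(Y_e)-1)\,\Big|\,\Gamma\Big].$$
Products over different sets of pairs are orthogonal, and a set of at most $D$ pairs has at most $|\mathcal A|^D$ colorings. Bessel's inequality and (3) give
$$\sum_z n^{-\theta_1w(\beta)}\Phi(\Gamma,z)^2=O(n), \tag{5}$$
where the sum runs over all such probes.

### C.3 Cutting and moving cells

Let $r=D^2+D+1$. The *ball* of an edge is the colored subgraph induced on the nodes within distance $r$ of it, rooted at that edge. Let $K=K(D,\Delta)$ bound the number of edges in a ball.

An edge is *typical* if its ball has no flagged edge and at least $n/\log n$ edges have an isomorphic ball. There are boundedly many ball types, so the expected number of atypical edges is $o(n)$.

Fix a typical edge $e$ with $\theta_2\sigma_K(e)\le1$. Greedily choose $N=\Omega(n/\log n)$ node-disjoint isomorphic balls $B_1,\dots,B_N$, where $B_1$ is the ball of $e$, and identify each with $B_1$ by a fixed isomorphism. Apply Lemma A.1 with $\theta_2$ inside each ball to define its cells and loose edges. The edge $e$ is loose. The *depth* of a node is its distance from the root edge of its ball.

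Call a probe $(\rho,\beta)$ with $|\beta|\le D$ *admissible* if the following hold.

1. Every pin lies in one of the balls, at depth at most $D|\beta|$.
2. The ends of $\rho$ lie in different cells.
3. Each pair of $\beta$ inside a single ball is a loose edge with its true color.
4. The pairs of $\beta$ between different balls have total weight at most $(k-1)/\theta_2$, where $k$ is the number of balls containing pins.

**Lemma C.1.** *Uniformly over admissible probes, $\Phi(\Gamma,z)=o(1)$.*

*Proof.* We use downward induction on $|\beta|$. Let $m$ be the number of cells containing pins, so $2\le m\le2D+2$. Condition 4, together with Lemma A.1(2) in each ball, gives
$$\theta_2w(\beta)\le(k-1)+(m-k)=m-1. \tag{6}$$

Choose $m$ distinct balls containing no pin of $z$. Move the pins of the $j$th cell to the corresponding nodes of the $j$th chosen ball, and call the resulting probe $z'$. Every pair of $z'$ joins different balls, so $z'$ is admissible by (6). Its pairs are non-edges of $\Gamma$, because a node of depth less than $r$ has all its neighbors in its own ball.

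There are $\Omega(N^m)$ distinct choices of $z'$. By (5) and (6), one of them satisfies
$$\Phi(\Gamma,z')^2=O\big(n^{1+\theta_1w(\beta)}N^{-m}\big)=O\big(n^{-(m-1)(1-\theta_1/\theta_2)}\log^mn\big)=o(1).$$

Fix this $z'$. Let $W$ be the set of nodes within distance $D$ of a pin of $z$ or $z'$. These nodes have depth at most $D|\beta|+D<r$. Let $S$ be the set of loose edges with both ends in $W$, so $|S|=O(1)$.

In $\Gamma-S$, the $D$-neighborhood of the pins of $z$ is the disjoint union of their $D$-neighborhoods within their own cells. The same holds for $z'$. Locality therefore gives
$$\Phi(\Gamma-S,z)=\Phi(\Gamma-S,z').$$

Expand both sides using (4). For nonempty $T$, each of the probes $z+T$ and $z'+T$ either has more than $D$ colored pairs or is admissible. Indeed, the new pins have depth at most $D(|\beta|+1)$, the new pairs are loose edges, and the number of balls containing pins does not decrease.

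Each of these $O(1)$ terms is thus zero or, by induction, $o(1)$. When $|\beta|=D$ they are all zero, which starts the induction. Hence $\Phi(\Gamma,z)=\Phi(\Gamma,z')+o(1)=o(1)$. ∎

The probe $(e,\emptyset)$ is admissible, so $\mathbb E[f_e\mid\Gamma]=o(1)$. By Jensen's inequality,
$$\mathbb E[(f_e-A_e)^2\mid\Gamma]\ge w_e-o(1).$$
Summing over these edges and averaging over $\Gamma$ proves the risk bound. All estimates are uniform in $A$ and $f$.

The function $U_K/n$ is bounded and vanishes for $\theta>1/w_{\min}$. Dominated convergence gives $\mathcal L(f)\ge(1+\varepsilon)^{-1}\mathbb E\Lambda_K\log n-o(n\log n)$. Since $K$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$. ∎

## Appendix D: Proof of Theorem 3.2

**Lemma D.1.** *If $p$ is thin, then $H(p)=\mathbb E[n-c(A)]\log n+o(n\log n)$.*

*Proof.* The isomorphism class has entropy $o(n\log n)$. Given its class, $A$ is uniform on $n!/|\mathrm{Aut}\,A|$ graphs. Exploring a spanning forest shows that $|\mathrm{Aut}\,A|\le n^{c(A)}\Delta^n$.

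Conversely, fix $M$. There are $m\ge c(A)-n/M$ components with at most $M$ nodes, and they have at most $\tau=\tau(M)$ isomorphism types. Permuting isomorphic components gives
$$|\mathrm{Aut}\,A|\ge m!\,\tau^{-m}\ge n^m(e\tau)^{-n}.$$
Let $n\to\infty$ and then $M\to\infty$. ∎

We next show that
$$I(A;Y)=\mathbb E\Psi(\theta)\log n+o(n\log n). \tag{7}$$
Conditioning on the isomorphism class changes the left side by $o(n\log n)$. So let $A=\pi(G)$ for a fixed graph $G$ and a uniform permutation $\pi$. The estimates below are uniform in $G$.

**Upper bound.** Let $A^\circ$ be $A$ without its loose edges. It is uniform on one isomorphism class and has $|P_\theta|$ components. Comparing the law of $Y$ with the Gaussian centered at $A^\circ$ gives
$$I(A;Y\mid A^\circ)\le\tfrac t2\|A-A^\circ\|^2=\theta U_\infty(\theta)\log n.$$
Add $H(A^\circ)$, and apply Lemmas D.1 and A.1(3).

**Lower bound.** Use the rounded graph $X$ of Appendix B. List all permutations $\pi'$ such that all but at most $\varepsilon n$ edges of $\pi'(G)$ appear in $X$ with their values. By (2), the list contains $\pi$ with probability $1-o(1)$.

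For a permutation $\pi'$, let $S$ be the spanning subgraph of $G$ formed by the edges that $\pi'$ sends to edges of $A$. A given $S$ arises from at most $n^{c(S)}\Delta^n$ permutations. By (2) and a union bound over the exceptional edges, each of them is listed with probability at most
$$2^{\Delta n}\,n^{-\theta w(G\setminus S)+O(\varepsilon n)}.$$
The partition into components of $S$ shows that $c(S)-\theta w(G\setminus S)\le n-\Psi(\theta)$. Summing over $S$, the expected list size is at most $e^{O(n)}n^{n-\Psi(\theta)+O(\varepsilon n)}$.

The list form of Fano's inequality and Jensen's inequality now give
$$H(\pi\mid Y)\le\big(n-\Psi(\theta)+O(\varepsilon n)\big)\log n+o(n\log n).$$
Since $I(A;Y)=\log n!-H(\pi\mid Y)$ and $\varepsilon$ is arbitrary, (7) follows.

By (7) and the I-MMSE identity, $R^*$ and $\mathbb EU_\infty$ have the same integral over every fixed bounded interval, up to $o(n)$. Both are nonincreasing. Averaging over $[(1-\varepsilon)\theta,\theta]$ and over $[\theta,(1+\varepsilon)\theta]$ proves the theorem. ∎

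## Appendix E: Proofs of Theorem 4.1 and Corollary 4.2

### E.1 Hyperfinite classes

Delete at most $\varepsilon n$ edges to leave pieces with at most $K$ edges. A deleted edge contributes at most $1$ to $\Lambda_K$, because $\sigma_K(e)\ge w_e$. By Lemma A.1(3), a piece with $v$ nodes contributes at most $v-1$. Thus
$$\Lambda_K\le n-c(A)+\varepsilon n.$$

Up to isomorphism, $A$ is specified by the multiplicities of its piece types and by the deleted edges. There are at most $n^{O(1)}(|\mathcal A|n^2)^{\varepsilon n}$ possibilities, for every $\varepsilon>0$. So all distributions over $\mathcal G$ are thin, uniformly. Theorem 3.1(a) and Lemma D.1 prove Theorem 4.1(a), after rescaling $\varepsilon$. ∎

### E.2 Classes that are not hyperfinite

There is $h>0$ such that, for every $M$, some member of $\mathcal G$ cannot be split into components of at most $M$ nodes by deleting at most $h$ edges per node. From that graph, repeatedly remove a set $U$ of at most $M$ nodes with fewer than $h|U|$ edges to the remaining nodes.

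This process cannot exhaust the graph, since that would give such a splitting. It stops at a nonempty induced subgraph $G\in\mathcal G$ with
$$|\partial U|\ge h|U|\qquad\text{whenever }|U|\le M. \tag{8}$$
In particular, $G$ has $n>M$ nodes.

Let $L_F$ denote the Laplacian of a subgraph $F$. For $\mu\in(0,1/2]$ put
$$Q=L_G+\mu I,\qquad x_e=\operatorname{tr}(L_eQ^{-1}),\qquad\kappa=\frac{h^2}{24\Delta^2},$$
and write $x(F)=\sum_{e\in F}x_e$.

**Lemma E.1.** *Fix $\mu$ and $M'\ge1$. If $M$ is large enough, then:*

1. *$x_e\ge2/(3\Delta)$, and $x(F)\le|V(F)|-1$ for every nonempty subgraph $F$;*
2. *$x(G)\ge(1-8\Delta\mu/h^2)n$;*
3. *$x(F)\le(1-\kappa)|V(F)|$ whenever $|V(F)|\le M'$.*

*Proof.* We have $L_F\preceq Q\preceq3\Delta I$. Hence $x_e\ge2/(3\Delta)$ and $x(F)\le\operatorname{rank}L_F$, which proves 1.

For $1\le|U|\le M'$, let $\operatorname{cap}(U)$ be the minimum of $\phi^\top Q\phi$ over vectors $\phi$ equal to $1$ on $U$. We claim that
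$$\operatorname{cap}(U)\ge h^2|U|/(8\Delta). \tag{9}$$
If $\phi>1/2$ at more than $M$ nodes, then $\phi^\top Q\phi\ge\mu M/4$, which suffices for large $M$. Otherwise put $\psi=(\phi-1/2)_+$. Applying (8) to its level sets, and then Cauchy–Schwarz, gives
$$h\|\psi\|^2\le\sum_{uv\in G}|\psi_u^2-\psi_v^2|\le(2\Delta\,\psi^\top L_G\psi)^{1/2}\|\psi\|.$$
Since $\|\psi\|^2\ge|U|/4$ and $\psi^\top L_G\psi\le\phi^\top Q\phi$, (9) follows.

For a single node, $(Q^{-1})_{vv}=1/\operatorname{cap}(\{v\})\le8\Delta/h^2$. As $x(G)=n-\mu\operatorname{tr}Q^{-1}$, this proves 2.

For 3, we may take $F$ to be induced on $U$. Let $\Sigma$ be the Schur complement of $Q$ onto $U$. Then $\Sigma^{-1}=(Q^{-1})_{UU}$, $\Sigma\preceq3\Delta I$, and $\mathbf 1^\top\Sigma\mathbf 1=\operatorname{cap}(U)$.

The matrix $T=\Sigma-L_F$ is the Schur complement of $Q-L_F$, so it is positive semidefinite. Its off-diagonal entries are nonpositive, because $(Q_{U^cU^c})^{-1}$ is entrywise nonnegative. Hence $\operatorname{tr}T\ge\mathbf 1^\top T\mathbf 1=\operatorname{cap}(U)$. Therefore
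$$x(F)=|U|-\operatorname{tr}(T\Sigma^{-1})\le|U|-\frac{\operatorname{cap}(U)}{3\Delta}\le(1-\kappa)|U|.\qquad∎$$

Round each $x_e$ down to a power $w_e$ of $1-\mu$, and set $A_e=\sqrt{w_e}$. Then $1/(3\Delta)\le w_e\le1$, so the finite set $\mathcal A$ depends only on $\mu$ and $\Delta$. Given $D$, take $K$ from Theorem 3.1(b), set $M'=\lceil2/\kappa\rceil+K$, and let $M\ge M'$ be large. By Lemma E.1(1), $\sigma_K(e)\le1$ for every edge.

Let $\theta=1/(1-\kappa/2)$. A $\theta$-strong subgraph with $2\le v\le M'$ nodes satisfies
$$(1-\kappa/2)(v-1)<(1-\kappa)v,$$
and so $v<2/\kappa$.

Consider the union of all $\theta$-strong subgraphs with at most $K$ edges. Each of its components can be built by adding these subgraphs one at a time, each meeting the previous union. Every step preserves $\theta$-strength and adds at most $K$ nodes. By induction, every component has fewer than $2/\kappa$ nodes.

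Apply (8) to these components, including singletons. At least $hn/2$ edges join different components, and each of them has $\sigma_K(e)\le1-\kappa/2$. Consequently,
$$\Lambda_K\ge w(G)+\frac{hn}2\cdot\frac1{3\Delta}\cdot\frac\kappa2\ge\Big[(1-\mu)\Big(1-\frac{8\Delta\mu}{h^2}\Big)+\frac{\kappa h}{12\Delta}\Big]n .$$
Put $\delta=\kappa h/(48\Delta)$. Choose $\mu$, depending only on $h$ and $\Delta$, so that the bracket is at least $1+2\delta$. Since $H(p)\le n\log n$ and $n>M$ is arbitrarily large, Theorem 3.1(b) proves Theorem 4.1(b). ∎

### E.3 Transitive limits

Local convergence gives $\mathbb Ec(A)=o(n)$, so $H(p)=(1+o(1))n\log n$. It also gives $\mathbb E\Lambda_K/n\to d/(2\sigma_K)$, where $\sigma_K$ is the common value on the edges of $\mathbb G$. By Theorem 3.1, it remains to show that $\sup_K\sigma_K=(d-h)/2$.

A finite set $U$ spans $(d|U|-|\partial U|)/2$ edges. If $\theta(d-h)/2>1$, some $U$ spans more than $|U|/\theta$ edges. By Lemma A.1(2), it contains a $\theta$-strong subgraph with an edge.

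Conversely, the images of such a subgraph under automorphisms cover all edges of $\mathbb G$. Their unions give $\theta$-strong subgraphs with arbitrarily many nodes $v$. These satisfy $\theta(d-h)v/2>v-1$, so $\theta(d-h)/2\ge1$. ∎

## Appendix F: Proofs for Discrete Diffusion

### F.1 Local predictors

Balls of fixed radius in $X$ have bounded expected size. For the upper bound, predict $1/2$ on pairs at distance at most $D$ in $X$, and $1/n$ on all other pairs. This predictor is $D$-local and has loss at most $V_D(s)\log n+O(n)$.

For the lower bound, the *type* of a node is the isomorphism class of its rooted $D$-ball in $X$. A type is *common* if at least $n/\log n$ nodes have it. The expected number of nodes of uncommon type is $o(n)$. Indeed, in expectation $O(n/M)$ balls have more than $M$ nodes, and the other balls have boundedly many types.

Call a pair *far* if its distance in $X$ exceeds $2D+1$. Given $X$, far pairs with the same two types receive the same prediction. With probability $1-o(1)$, at most $n^{3/2}$ pairs are not far. In that case every pair of common types has at least $n^2/(3\log^2n)$ far non-edges of $A$.

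If one of the corresponding predictions exceeds $\log^4n/n$, the loss on this sample is at least $n\log^2n/3$, which exceeds $\Delta n\log n$. Otherwise every far edge of $A$ with common end types costs at least $\log n-4\log\log n$.

Finally, given $A$ and $Z$, an edge counted by $V_{2D+1}$ is far except with probability $O(1/n)$. A short path joining its ends must use $j\ge1$ added pairs. There are $O(n^{j-1})$ such paths, each present with probability $\nu^j$. This proves the first part of Theorem 4.3. ∎

### F.2 The exact predictor

The law of $Z$ is thin. Since $Z\subseteq A$ and $Z\subseteq X$, both $H(Z\mid A)$ and $H(Z\mid X)$ are $O(n)$. As $A\to Z\to X$ is a Markov chain, Lemma D.1 gives
$$I(A;X)=H(Z)+O(n)=\mathbb E[n-c(Z)]\log n+o(n\log n). \tag{10}$$
Differentiating one edge at a time gives
$$(1-s)\frac d{ds}\mathbb E[n-c(Z)]=V_\infty(s). \tag{11}$$

We claim that
$$(1-s)\frac d{ds}I(A;X)=\mathrm{CE}^*_s+O(n/s). \tag{12}$$
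Give each pair its own retention parameter $s_e$. The entropy $H(A\mid X,A_e)$ does not depend on $s_e$, so $\partial_{s_e}I(A;X)=-\partial_{s_e}H(A_e\mid X)$.

Let $q=\Pr[A_e=1\mid X_{-e}]$, where $X_{-e}$ omits the entry $e$. Put
$$x_0=q(1-s_e)(1-\nu),\quad x_1=q-x_0,\quad y_0=(1-q)(1-\nu),\quad y_1=(1-q)\nu.$$
With $\psi(x,y)=x\log(1+y/x)+y\log(1+x/y)$, extended by continuity, we have
$$H(A_e\mid X)=\mathbb E[\psi(x_0,y_0)+\psi(x_1,y_1)].$$
Since $\partial_x\psi=\log(1+y/x)$,
$$H(A_e\mid X)+(1-s_e)\partial_{s_e}H(A_e\mid X)=\mathbb E\Big[\psi(x_1,y_1)+y_0\log\Big(1+\frac{x_0}{y_0}\Big)+x_0\log\Big(1+\frac{y_1}{x_1}\Big)\Big].$$
Using $\log(1+u)\le u$ and $x_1\ge qs_e$, the integrand lies between $0$ and $q+\nu+\nu/s_e$. Sum over pairs and use $\mathrm{CE}^*_s=\sum_eH(A_e\mid X)$ to obtain (12).

By (10)–(12), $\mathrm{CE}^*_s/\log n$ and $V_\infty(s)$ have the same integral against $ds/(1-s)$ on compact subintervals of $(0,1)$, up to $o(n)$. Both functions are nonincreasing. For the first, this is because resampling each entry of $X$ from Bernoulli$(\nu)$ with probability $1-s'/s$ produces the channel with parameter $s'<s$. Averaging over $[s-\varepsilon,s]$ and $[s,s+\varepsilon]$ completes the proof of Theorem 4.3. ∎

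### F.3 Proof of Corollary 4.4

**Part (a).** Split each graph into pieces as in E.1. A deleted edge contributes at most $1-s$ to $V_K(s)$. Applying (11) to each piece gives
$$\int_0^1\frac{V_K(s)}{1-s}\,ds\le\varepsilon n+\mathbb E[n-c(A)]=\varepsilon n+\int_0^1\frac{V_\infty(s)}{1-s}\,ds.$$
Since $V_K\ge V_\infty$, it follows that $\int_0^1(V_K-V_\infty)\,ds\le\varepsilon n$. The distributions are thin by E.1, and both losses are $O(n\log n)$ uniformly in $s$. Integrate Theorem 4.3 with $D=K$ and rescale $\varepsilon$.

**Part (b).** Local convergence gives
$$\lim_{K\to\infty}\lim_{n\to\infty}V_K(s)/n=\tfrac12\sum_{v\sim o}\Pr[o\not\leftrightarrow v].$$
Let $W(s)$ be the same sum with the additional requirement that at least one of the two clusters is finite. The displayed limit is $W(s)+\gamma(s)$.

Couple the graphs $Z$ monotonically in $s$. Then $V_\infty(s)/(1-s)$ is the expected rate at which components merge. At most $n/M$ mergers join two components that both have more than $M$ nodes. The rate of all other mergers is determined by balls of bounded radius.

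Letting $n\to\infty$ and then $M\to\infty$ shows that $V_\infty/n\to W$ in $L^1(0,1)$. All these functions are nonincreasing, so convergence holds at every continuity point of $W$. Theorem 4.3 gives the stated limit at these points, which exclude only countably many $s$.

If $\gamma(s)>0$, two infinite clusters exist with positive probability. Conversely, take two distinct infinite clusters at minimum distance. Open all edges but the last on a shortest path between them. The interior nodes of this path lay in finite clusters, so the result has two adjacent distinct infinite clusters. There are countably many finite paths, and opening a fixed finite edge set preserves positive probability. Vertex-transitivity then gives $\gamma(s)>0$. ∎
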